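\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Geo}{Geo}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{A Short Proof of Asymptotic Equivalence\\ for a Stationary Quantum Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nussbaum and Szko\l a compared a shift and gauge invariant quantum Gaussian
state, parametrized by its spectral density, with a regression model of
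independent geometric variables. They showed that the regression model is
asymptotically at least as informative over Sobolev balls of smoothness
$\alpha>1/2$, and they obtained a converse for finite dimensional parameter
sets. We give a short, elementary proof of both directions. The converse comes
from folding the two ends of the series onto each other with a smooth window.
It needs no estimator and no localization, and it holds over the whole Sobolev
ball for every $\alpha>1/2$, with a rate. The white noise approximation then
follows from the classical theorem of Grama and Nussbaum, as in the original
paper.
\end{abstract}

\tableofcontents

\section{Main Results}

\subsection{Introduction}

The discrete Fourier transform brings the covariance matrix of a stationary
Gaussian sequence close to diagonal form. Golubev, Nussbaum and Zhou
\cite{GNZ10} gave this fact a decision theoretic meaning. For spectral
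densities of smoothness $\alpha>1/2$, the sequence is asymptotically
equivalent, in Le Cam's sense, to independent observations and to a signal in
Gaussian white noise. For independent observations from an exponential family,
the white noise approximation is due to Grama and Nussbaum \cite{GN98}.

Le Cam's distance has a quantum version; see \cite{GJ07}, \cite{KG09},
\cite{BGN18}. Nussbaum and Szko\l a \cite{NS25} applied it to the stationary
quantum Gaussian model of \cite{Mos09}. They proved that a geometric
regression model is asymptotically more informative than the quantum model if
$\alpha>1/2$, and is asymptotically equivalent to a white noise model if
$\alpha>1$. They also proved that the quantum model is asymptotically more
informative than the white noise model if the spectral density is a
trigonometric polynomial of fixed degree. We derive these results from three
observations.

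First, the states in question are Gaussian mixtures of coherent states. This
is the representation of Glauber \cite{Gla63} and Sudarshan \cite{Sud63}. It
reduces the required trace norm estimate to Pinsker's inequality for two normal
laws, and replaces the quantum relative entropy formula and the noncommutative
expansions of \cite[Section 2.2]{NS25}. Trace norm estimates for general
Gaussian states, which we do not need, can be found in \cite{Hol24} and
\cite{BMM24}.

Second, the two models are described by a Toeplitz matrix and a diagonal matrix,
and each of these is close to a compression of a slightly larger matrix of the
other kind. One direction is a form of the circulant embedding used in
\cite{GNZ10} and \cite{NS25}. The other direction is the main new step. We
taper the series and wrap it around a slightly shorter circle. The window is
familiar from lapped transforms \cite{PB86}, \cite{CM91} and smooth
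periodization \cite{Wic93}, and tapering is standard in spectral estimation
\cite{Dah88}. Used as a quantum channel, this folding replaces Section 3 of
\cite{NS25}, with its moment calculations, two estimators, uniform central
limit theorem and globalization argument. It also removes the restriction to
finitely many parameters.

Third, the geometric regression models of all sample sizes are equivalent to
Poisson processes on one common space, so that a single Hellinger bound
disposes of the extra observations. The use of infinite divisibility at this
point is taken from \cite{GNZ10} and \cite{NS25}, where gamma and negative
binomial laws appear. The compound Poisson form of the geometric law is
classical \cite{Que49}, as is the use of Poisson experiments to compare sample
sizes \cite{LC74}.

The only substantial result we quote is the theorem of \cite{GN98}. As in
\cite{NS25}, it links the two classical models. The equivalence of the quantum
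model and geometric regression does not depend on it, and no result of
\cite{NS25} is used.

\subsection{Gauge invariant Gaussian states}

Inner products are linear in the second argument. An $n$-mode system is
described by the symmetric Fock space over $\CC^n$, which we identify with
$\ell^2(\ZZ_+^n)$. Its standard basis $|k\rangle$, $k\in\ZZ_+^n$, is the
\emph{number basis}. The \emph{coherent vectors}
\begin{equation}\label{coh}
\psi(z)=e^{-|z|^2/2}\sum_{k\in\ZZ_+^n}\ \prod_{j=1}^n
\frac{z_j^{k_j}}{\sqrt{k_j!}}\ |k\rangle,\qquad z\in\CC^n,
\end{equation}
are unit vectors with dense linear span. They satisfy
$\psi(z\oplus z')=\psi(z)\otimes\psi(z')$ and
\begin{equation}\label{inner}
\langle\psi(z),\psi(y)\rangle
=\exp\bigl(\langle z,y\rangle-|z|^2/2-|y|^2/2\bigr).
\end{equation}
The Weyl unitaries $V(u)$, $u\in\CC^n$, are given by
\begin{equation}\label{weyl}
V(u)\psi(z)=\exp\bigl(i\operatorname{Im}\langle z,u\rangle/\sqrt2\bigr)\,
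\psi(z+u/\sqrt2).
\end{equation}
A density operator $\rho$ is determined by its characteristic function
$u\mapsto\Tr\rho V(u)$ \cite[Chapter 5]{Hol11}. For a Hermitian $n\times n$
matrix $A\ge I$, the centered gauge invariant Gaussian state $\fN_n(0,A)$ with
\emph{symbol} $A$ is defined by
\begin{equation}\label{char}
\Tr\fN_n(0,A)V(u)=\exp\bigl(-\tfrac14\langle u,Au\rangle\bigr),
\qquad u\in\CC^n.
\end{equation}
These are the conventions of \cite{NS25}.

\subsection{The asymptotic setup}

Let $L_2$ be the complex space $L_2([-\pi,\pi],d\omega/2\pi)$, with norm
$\|\cdot\|$ and orthonormal basis $\phi_h(\omega)=e^{ih\omega}$, $h\in\ZZ$.
Write $a_h=\langle\phi_h,a\rangle$. Divide $[-\pi,\pi]$ into $n$ consecutive
cells of equal length, and let $J_{j,n}(a)$ be the average of $a$ over the
$j$-th cell. Two matrices depend linearly on $a$:
\[
A_n(a)=(a_{k-j})_{j,k=1}^n,\qquad
D_n(a)=\diag\bigl(J_{1,n}(a),\dots,J_{n,n}(a)\bigr).
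\]
For real $a\ge1$, the state $\fN_n(0,A_n(a))$ is the quantum time series of
length $n$ with spectral density $a$. For $\alpha>1/2$, $M>1$ and an integer
$d\ge0$, the parameter sets are
\begin{align*}
\Theta_1(\alpha,M)&=\Bigl\{a\ge1+M^{-1}:\
|a_0|^2+\sum_h|h|^{2\alpha}|a_h|^2\le M\Bigr\},\\
\Theta_2(d,M)&=\Bigl\{a\ge1+M^{-1}:\ \sum_h|a_h|^2\le M,\ \
a_h=0\text{ for }|h|>d\Bigr\}.
\end{align*}
Their elements have absolutely convergent Fourier series, and we take the
continuous versions. Since
$\langle x,A_n(a)x\rangle=\int a\,|\sum_kx_k\phi_{-k}|^2\,d\omega/2\pi$, we
have on both sets
\begin{equation}\label{lowerbd}
A_n(a)\ge(1+M^{-1})I,\qquad D_n(a)\ge(1+M^{-1})I.
\end{equation}

\subsection{Quantum Le Cam distance}

An experiment is a family of density operators or of probability densities,
and $\|\cdot\|_1$ denotes the trace norm or the $L_1$-norm. A \emph{channel} is
a completely positive linear map which preserves the trace or integral. We
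only use unitary conjugations, partial traces, measurement and preparation in
the number basis, Markov kernels, and compositions of these. For
$\cE=(\rho_a,a\in\Theta)$ and $\cF=(\sigma_a,a\in\Theta)$ set
\[
\delta(\cE,\cF)=\inf_{\Phi}\sup_{a\in\Theta}\|\Phi(\rho_a)-\sigma_a\|_1,
\qquad
\Delta(\cE,\cF)=\max\bigl(\delta(\cE,\cF),\delta(\cF,\cE)\bigr),
\]
with the infimum over all channels $\Phi$. Channels contract the distance
between states, so $\delta$ satisfies the triangle inequality. It does not
increase when $\Theta$ is replaced by a subset. One calls $\cE_n$
\emph{asymptotically more informative} than $\cF_n$ if
$\delta(\cE_n,\cF_n)\to0$, and the two \emph{asymptotically equivalent} if
$\Delta(\cE_n,\cF_n)\to0$.

\subsection{Main theorems}

Let $\Geo(p)$ be the law with probabilities $(1-p)p^k$, $k\ge0$, and put
$p(x)=(x-1)/(x+1)$. The quantum model and the geometric regression model are
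\[
\cE_n(\Theta)=\bigl(\fN_n(0,A_n(a)),\,a\in\Theta\bigr),\qquad
\cF_n(\Theta)=\Bigl(\bigotimes_{j=1}^n\Geo\bigl(p(J_{j,n}(a))\bigr),\,
a\in\Theta\Bigr).
\]
In the white noise model $\cG_n(\Theta)$ one observes, with a standard Wiener
process $W$,
\begin{equation}\label{gwn}
dY_\omega=\arccosh(a(\omega))\,d\omega+(2\pi/n)^{1/2}dW_\omega,
\qquad\omega\in[-\pi,\pi].
\end{equation}
Constants $C$ depend only on $\alpha$ and $M$, and may change from line to
line. Put
\[
\varepsilon_n=n^{-(2\alpha'-1)/(4\alpha'+2)},\qquad\alpha'=\min(\alpha,1).
\]

\begin{theorem}\label{thm-upper}
Let $\Theta=\Theta_1(\alpha,M)$ with $\alpha>1/2$, $M>1$. Then
\[
\delta\bigl(\cF_n(\Theta),\cE_n(\Theta)\bigr)\le C\varepsilon_n\to0 .
\]
\end{theorem}

\begin{theorem}\label{thm-gwn}
Let $\Theta=\Theta_1(\alpha,M)$ with $\alpha>1$, $M>1$. Then
\[
\Delta\bigl(\cF_n(\Theta),\cG_n(\Theta)\bigr)\to0 .
\]
\end{theorem}

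Apart from the rate, these are Theorems 1.1 and 1.2 of \cite{NS25}. The
converse of the first holds under the same hypothesis.

\begin{theorem}\label{thm-lower}
Let $\Theta=\Theta_1(\alpha,M)$ with $\alpha>1/2$, $M>1$. Then
\[
\delta\bigl(\cE_n(\Theta),\cF_n(\Theta)\bigr)\le C\varepsilon_n\to0 .
\]
\end{theorem}

Thus $\cE_n$ and $\cF_n$ are asymptotically equivalent for every
$\alpha>1/2$. Since $\Theta_2(d,M)\subset\Theta_1(2,M\max(1,d^4))$, the three
theorems and the triangle inequality give the following.

\begin{corollary}
Let $M>1$, and let $\Theta=\Theta_1(\alpha,M)$ with $\alpha>1$, or
$\Theta=\Theta_2(d,M)$ with $d\ge0$. Then
\[
\Delta\bigl(\cE_n(\Theta),\cG_n(\Theta)\bigr)\to0 .
\]
\end{corollary}

The case $\Theta=\Theta_2(d,M)$ gives Theorem 1.3 and Corollary 1.4 of
\cite{NS25}. Theorem \ref{thm-upper} is proved in Subsection \ref{sub-compare},
Theorem \ref{thm-gwn} in Subsection \ref{sub-gwn}, and Theorem \ref{thm-lower}
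in Subsection \ref{sub-lower}.

\paragraph*{Further notation.}
We write $\Theta=\Theta_1(\alpha,M)$ and drop it from the notation for
experiments. These sets decrease as $\alpha$ grows, so \emph{outside
Subsection \ref{sub-gwn} we assume $1/2<\alpha\le1$.} The Hilbert--Schmidt norm
of a matrix is $\|\cdot\|_2$. The step function with value $J_{j,n}(a)$ on the
$j$-th cell is $\bar a_n$; the map $a\mapsto\bar a_n$ is an orthogonal
projection in $L_2$. For integers $r\ge1$ and $h$ we put
\[
\kappa_r(h)=\min\bigl(|h|,\,h^2/r\bigr).
\]

\section{Upper informativity bound}

\subsection{From symbols to states}

For a positive definite matrix $Q$, let $\nu_Q$ be the complex normal law on
$\CC^n$ with density $\pi^{-n}(\det Q)^{-1}\exp(-\langle z,Q^{-1}z\rangle)$.
For $A>I$, the Glauber--Sudarshan representation reads
\begin{equation}\label{mixture}
\fN_n(0,A)=\int|\psi(z)\rangle\langle\psi(z)|\;\nu_Q(dz),\qquad Q=(A-I)/2.
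\end{equation}
Indeed, (\ref{inner}) and (\ref{weyl}) give
\[
\langle\psi(z),V(u)\psi(z)\rangle
=\exp\bigl(-|u|^2/4+i\sqrt2\operatorname{Im}\langle z,u\rangle\bigr).
\]
Under $\nu_Q$ the variable $\sqrt2\operatorname{Im}\langle z,u\rangle$ is
centered normal with variance $\langle u,Qu\rangle$. Hence the right side of
(\ref{mixture}) has the characteristic function (\ref{char}).

\begin{lemma}\label{lem-states}
Let all symbols below be at least $(1+M^{-1})I$.
\begin{enumerate}
\item[(i)] For every isometry $S:\CC^n\to\CC^m$ there is a channel, depending
only on $S$, which maps $\fN_m(0,A)$ to $\fN_n(0,S^*AS)$.
\item[(ii)] If $A=\diag(x_1,\dots,x_n)$, then $\fN_n(0,A)$ is diagonal in the
number basis, and its diagonal is the law $\bigotimes_j\Geo(p(x_j))$.
\item[(iii)] $\|\fN_n(0,A)-\fN_n(0,B)\|_1\le M\|A-B\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Complete $S$ to a unitary matrix $U=(S,S')$. By (\ref{inner}), the map
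$\psi(z)\mapsto\psi(U^*z)=\psi(S^*z)\otimes\psi(S'^*z)$ extends to a unitary
operator. Apply it and trace out the last $m-n$ modes. This channel sends the
coherent state at $z$ to the coherent state at $S^*z$. If $z$ has law $\nu_Q$,
then $S^*z$ has law $\nu_{S^*QS}$, and $S^*QS=(S^*AS-I)/2$. The claim follows
from (\ref{mixture}).

(ii) The mixture (\ref{mixture}) is a tensor product, so let $n=1$ and
$q=(x_1-1)/2$. By (\ref{coh}), its $(k,l)$ entry is
$\int e^{-|z|^2}z^k\bar z^l\,\nu_q(dz)/\sqrt{k!\,l!}$. This vanishes for
$k\ne l$ by rotation invariance. Since $|z|^2$ is exponential with mean $q$,
for $k=l$ it equals $q^k/(1+q)^{k+1}$. Finally $q/(1+q)=p(x_1)$.

(iii) By (\ref{mixture}), the left side is at most
$\|\nu_{(A-I)/2}-\nu_{(B-I)/2}\|_1$. Apply Lemma \ref{lem-normal} with
$c=1/(2M)$.
\end{proof}

By (ii), measurement and preparation in the number basis turn the two
experiments $\cF_n$ and $(\fN_n(0,D_n(a)),a\in\Theta)$ into each other
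exactly. We therefore identify them. It remains to compare the matrices
$A_n(a)$ and $D_n(a)$.

\subsection{Approximation of Toeplitz matrices}

The following lemma, used three times, allows us to treat one frequency at a
time.

\begin{lemma}\label{lem-freq}
Let $1\le r\le n$, and let $L$ be a linear map from $L_2$ into a Hilbert space
such that
\begin{enumerate}
\item[(a)] $\|L(b)\|\le3\sqrt n\,\|b\|$ for all $b\in L_2$;
\item[(b)] the vectors $L(\phi_h)$, $|h|<n/2$, are pairwise orthogonal and
satisfy $\|L(\phi_h)\|\le3\,\kappa_r(h)^{1/2}$.
\end{enumerate}
Then $\|L(a)\|\le9\sqrt M\,r^{1/2-\alpha}$ for all $a\in\Theta$.
\end{lemma}

\begin{proof}
Let $b=\sum_{|h|<n/2}a_h\phi_h$. The inequality $\min(x,x^2)\le x^{2\alpha}$
at $x=|h|/r$ gives $\kappa_r(h)\le r^{1-2\alpha}|h|^{2\alpha}$. So (b) yields
$\|L(b)\|\le3\sqrt M\,r^{1/2-\alpha}$. By (a),
\[
\|L(a-b)\|\le3\sqrt n\,(n/2)^{-\alpha}\sqrt M\le6\sqrt M\,r^{1/2-\alpha}.
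\qedhere
\]
\end{proof}

Condition (a) will follow from the bounds
\begin{equation}\label{crude}
\|A_n(b)\|_2^2=\sum_{|h|<n}(n-|h|)|b_h|^2\le n\|b\|^2,\qquad
\|D_n(b)\|_2^2=n\|\bar b_n\|^2\le n\|b\|^2 .
\end{equation}
For (b), let $\omega_j=-\pi+(2j-1)\pi/n$ be the midpoints of the $n$ cells, and
define
\[
Z_n=\diag(e^{i\omega_1},\dots,e^{i\omega_n}),\qquad
\bu_{t,n}=n^{-1/2}\bigl(e^{-it\omega_j}\bigr)_{j=1}^n,\quad t\in\ZZ.
\]
Any $n$ consecutive vectors $\bu_{t,n}$ form an orthonormal basis of $\CC^n$,
and
\begin{equation}\label{shift}
\bu_{t+n,n}=(-1)^{n+1}\bu_{t,n},\qquad Z_n^h\bu_{t,n}=\bu_{t-h,n}.
\end{equation}
Averaging $\phi_h$ over the cells gives
\begin{equation}\label{sinc}
D_n(\phi_h)=s_{h,n}Z_n^h,\qquad s_{h,n}=\frac{\sin(\pi h/n)}{\pi h/n},\qquad
0\le1-s_{h,n}\le\frac{\pi^2h^2}{6n^2},
\end{equation}
where $s_{0,n}=1$. Consequently, for $|h|\le n/2$ and $r\le n$,
\begin{equation}\label{sinc2}
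\|D_n(\phi_h)-Z_n^h\|_2^2=n(1-s_{h,n})^2\le h^2/n\le\kappa_r(h).
\end{equation}

\begin{proposition}\label{prop-embed}
For $1\le r\le n$ we have
$\delta(\cF_{n+r},\cE_n)\le9M^{3/2}r^{1/2-\alpha}$.
\end{proposition}

\begin{proof}
Let $m=n+r$. The matrix $S=(\bu_{1,m},\dots,\bu_{n,m})$ is an isometry
$\CC^n\to\CC^m$. Put
\[
L(b)=S^*D_m(b)S-A_n(b).
\]
By (\ref{lowerbd}) and Lemma \ref{lem-states},
$\delta(\cF_m,\cE_n)\le M\sup_{a\in\Theta}\|L(a)\|_2$. So it suffices to check
the conditions of Lemma \ref{lem-freq}. Condition (a) follows from
(\ref{crude}), since $\sqrt m+\sqrt n\le3\sqrt n$.

Let $|h|<n/2$. The $(j,k)$ entry of $A_n(\phi_h)$ is $1$ if $k-j=h$ and $0$
otherwise. That of $S^*Z_m^hS$ is $\langle\bu_{j,m},\bu_{k-h,m}\rangle$, which
is $1$ if $k-j=h$, is $\pm1$ if $k-j\equiv h\pmod m$, and is $0$ otherwise. By
(\ref{sinc}), the matrices $L(\phi_h)$ thus have disjoint supports, and so they
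are orthogonal. Moreover, $S^*Z_m^hS$ and $A_n(\phi_h)$ can differ only on one
diagonal, with $|k-j|=m-|h|$. This diagonal has
$\max(|h|-r,0)\le\kappa_r(h)$ entries. Together with (\ref{sinc2}) for $D_m$,
this gives $\|L(\phi_h)\|_2\le2\kappa_r(h)^{1/2}$, which proves (b).
\end{proof}

\subsection{Comparing geometric regression models}\label{sub-compare}

We first note that
\begin{equation}\label{step}
\|a-\bar a_n\|\le9\sqrt M\,n^{-\alpha},\qquad a\in\Theta.
\end{equation}
This is Lemma \ref{lem-freq} for $r=n$ and $L(b)=\sqrt n\,(b-\bar b_n)$.
Condition (a) is clear. For $|h|,|k|<n/2$, relation (\ref{sinc}) gives
$\langle L(\phi_h),L(\phi_k)\rangle=n(1-s_{h,n}^2)\delta_{hk}$ and
$n(1-s_{h,n}^2)\le\pi^2h^2/(3n)\le9\kappa_n(h)$, which is (b).

\begin{proposition}\label{prop-size}
For $1\le r\le n$ we have
$\Delta(\cF_n,\cF_{n+r})\le C\,(r\,n^{-1/2}+n^{1/2-\alpha})$.
\end{proposition}

\begin{proof}
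On $[-\pi,\pi]\times\{1,2,\dots\}$, let $\mu$ be the product of
$d\omega/2\pi$ and counting measure. Let $\mathcal P_n$ be the experiment of
observing a Poisson process with $\mu$-intensity
\[
\lambda_{n,a}(\omega,k)=n\,p(\bar a_n(\omega))^k/k .
\]
Denote its points by $(\xi_i,k_i)$. Let $X_j$ be the sum of the $k_i$ for which
$\xi_i$ lies in the $j$-th cell, and put $p_j=p(J_{j,n}(a))$. The $X_j$ are
independent, and
\[
E\,s^{X_j}=\exp\sum_{k\ge1}\frac{p_j^k}{k}(s^k-1)=\frac{1-p_j}{1-p_js},
\qquad0\le s\le1,
\]
so $X_j$ has law $\Geo(p_j)$. The density (\ref{poisson-density}) of the
process equals $\prod_i(n/k_i)\cdot\prod_j(1-p_j)p_j^{X_j}$. Hence its
conditional law given $(X_1,\dots,X_n)$ does not depend on $a$, and
$\Delta(\cF_n,\mathcal P_n)=0$.

All the experiments $\mathcal P_n$ have the same sample space. We have
$\lambda_{n,a}^{1/2}(\omega,\cdot)=\sqrt n\,\gamma(\bar a_n(\omega))$, where
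$\gamma(x)=(p(x)^{k/2}k^{-1/2})_{k\ge1}$. For $x\ge1+M^{-1}$, summing the
series gives
\[
\|\gamma(x)\|_{\ell^2}^2=\log\frac{x+1}2\le x,\qquad
\|\gamma'(x)\|_{\ell^2}^2=\frac{p'(x)^2}{4p(x)(1-p(x))^2}
=\frac1{4(x^2-1)}\le M .
\]
In particular $\gamma$ has Lipschitz constant at most $\sqrt M$ on this half
line. Let $m=n+r$. Since $\bar a_m$ has mean $a_0\le\sqrt M$, we obtain
\[
\bigl\|\lambda_{m,a}^{1/2}-\lambda_{n,a}^{1/2}\bigr\|_{L_2(\mu)}
\le(\sqrt m-\sqrt n)\,M^{1/4}+\sqrt{nM}\,\|\bar a_m-\bar a_n\| .
\]
Now use $\sqrt m-\sqrt n\le r\,n^{-1/2}$, the bound (\ref{step}) for $n$ and
$m$, and Lemma \ref{lem-poisson}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Take $r=\lfloor n^{1/(2\alpha+1)}\rfloor$. By Propositions \ref{prop-size} and
\ref{prop-embed},
\[
\delta(\cF_n,\cE_n)\le\delta(\cF_n,\cF_{n+r})+\delta(\cF_{n+r},\cE_n)
\le C\,(r\,n^{-1/2}+r^{1/2-\alpha})\le C\varepsilon_n .\qedhere
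\]
\end{proof}

\subsection{Geometric regression and white noise}\label{sub-gwn}

Here we follow \cite{NS25} and specialize the main result of \cite{GN98}. We
need the following case of it; see (1.1), (2.6), (2.7) and Section 3 there.

\begin{proposition}[Grama and Nussbaum]\label{prop-GN}
Let $P_\tau(dx)=\exp(\tau x-\Lambda(\tau))\,\mu_0(dx)$ be an exponential family
on the real line, where $\tau$ ranges over an open interval on which
$\Lambda''>0$. Let $K$ be a compact subinterval, $1/2<\beta\le1$ and $c>0$. Let
$\Sigma$ be the set of functions $f:[0,1]\to K$ with
$|f(s)-f(t)|\le c|s-t|^\beta$. Then
$(\bigotimes_{j=1}^nP_{f(j/n)},\,f\in\Sigma)$ is asymptotically equivalent to
the experiment
\[
d\tilde Y_t=\Gamma(f(t))\,dt+n^{-1/2}dW_t,\qquad t\in[0,1],\quad f\in\Sigma,
\]
where $\Gamma'=(\Lambda'')^{1/2}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm-gwn}]
Let $\alpha>1$ and fix $\beta$ with $1/2<\beta<\min(1,\alpha-1/2)$. By the
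Cauchy--Schwarz inequality, $\sum_h(1+|h|^\beta)|a_h|\le C$ on $\Theta$. Hence
$a\le C$ and $|a(\omega)-a(\omega')|\le C|\omega-\omega'|^\beta$. In $\cF_n$,
replace each $J_{j,n}(a)$ by the value $a(2\pi j/n-\pi)$ at the right endpoint
of the cell. By Lemma \ref{lem-states} (ii) and (iii), this changes the joint
law by at most $Cn^{1/2-\beta}\to0$ in $L_1$.

The geometric laws form an exponential family with $\tau=\log p<0$ and
$\Lambda(\tau)=-\log(1-e^\tau)$. Put $\tau(x)=\log p(x)$. The functions
$f(t)=\tau(a(2\pi t-\pi))$, $a\in\Theta$, lie in one set $\Sigma$ as in
Proposition \ref{prop-GN}. From $\Lambda''(\tau(x))=(x^2-1)/4$ and
$\tau'(x)=2/(x^2-1)$ we get $(\Gamma\circ\tau)'(x)=(x^2-1)^{-1/2}$. So we may
take $\Gamma\circ\tau=\arccosh$. The invertible rescaling
$Y_\omega=2\pi\tilde Y_{(\omega+\pi)/2\pi}$ then gives (\ref{gwn}).
\end{proof}

\section{Lower informativity bound}

\subsection{Folding the time series}

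Let $1\le r\le n$ and $m=n+r$. We wrap a series of length $m$ around a circle
of length $n$, so that its first and last $r$ modes overlap. The modes are
weighted by the window
\[
w_t=\begin{cases}
\sin\bigl(\pi t/(2r)\bigr), & 1\le t\le r,\\
1, & r<t\le n,\\
\cos\bigl(\pi(t-n)/(2r)\bigr), & n<t\le m,\\
0, & \text{all other }t\in\ZZ.
\end{cases}
\]
Since $\sin^2+\cos^2=1$, we have
\begin{equation}\label{partition}
\sum_{l\in\ZZ}w_{t+ln}^2=1,\qquad t\in\ZZ.
\end{equation}
The window takes values in $[0,1]$, has increments of size at most $\pi/(2r)$,
and has total variation $2$. Therefore
$|w_t-w_{t-h}|\le\min(1,\pi|h|/(2r))$ and $\sum_t|w_t-w_{t-h}|\le2|h|$.
Multiplying these bounds gives
\begin{equation}\label{window}
\frac12\sum_{t\in\ZZ}(w_t-w_{t-h})^2\le2\kappa_r(h).
\end{equation}

\begin{proposition}\label{prop-fold}
For $1\le r\le n$ we have
$\delta(\cE_{n+r},\cF_n)\le9M^{3/2}r^{1/2-\alpha}$.
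\end{proposition}

\begin{proof}
Write $\bu_t=\bu_{t,n}$ and $P_t=\bu_t\bu_t^*$. By (\ref{shift}), the
projection $P_t$ depends only on $t$ modulo $n$. Since $P_1+\dots+P_n=I$,
relation (\ref{partition}) yields
\begin{equation}\label{resolution}
\sum_{t\in\ZZ}w_{t-h}^2P_t=I,\qquad h\in\ZZ.
\end{equation}
Let $T$ be the $n\times m$ matrix $(w_1\bu_1,\dots,w_m\bu_m)$. The case $h=0$
of (\ref{resolution}) says that $TT^*=I$, so $T^*$ is an isometry. Put
\[
L(b)=TA_m(b)T^*-D_n(b).
\]
By (\ref{lowerbd}) and Lemma \ref{lem-states},
$\delta(\cE_m,\cF_n)\le M\sup_{a\in\Theta}\|L(a)\|_2$. Again it suffices to
check the conditions of Lemma \ref{lem-freq}, and (a) follows from
(\ref{crude}).

For (b), relations (\ref{shift}) and (\ref{resolution}) give the identity
\[
TA_m(\phi_h)T^*=\sum_{t\in\ZZ}w_{t-h}w_t\,\bu_{t-h}\bu_t^*
=Z_n^h\sum_{t\in\ZZ}w_{t-h}w_tP_t=Z_n^h(I-B_h),
\]
where
\[
B_h=\frac12\sum_{t\in\ZZ}(w_t-w_{t-h})^2P_t .
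\]
Both $B_h$ and $I-B_h=\sum_tw_{t-h}w_tP_t$ are positive semidefinite. So the
eigenvalues of $B_h$ lie in $[0,1]$, and (\ref{window}) gives
\[
\|B_h\|_2^2\le\Tr B_h\le2\kappa_r(h).
\]
By (\ref{sinc}), $L(\phi_h)=Z_n^h\bigl((1-s_{h,n})I-B_h\bigr)$. This matrix maps
each $\bu_t$ to a multiple of $\bu_{t-h}$. The integers $|h|<n/2$ are distinct
modulo $n$, so the corresponding $L(\phi_h)$ are pairwise orthogonal. By
(\ref{sinc2}) they satisfy
$\|L(\phi_h)\|_2\le(1+\sqrt2)\,\kappa_r(h)^{1/2}$. This proves (b).
\end{proof}

The resulting measurement is explicit. For $t=1,\dots,r$, it combines modes $t$
and $t+n$ at a beam splitter and keeps one output. It then applies a discrete
Fourier transform to the remaining $n$ modes and counts the photons in each.

\subsection{Proof of the lower informativity bound}\label{sub-lower}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Since $\delta\le2$, we may assume $n\ge4$. Then
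$r=\lfloor n^{1/(2\alpha+1)}\rfloor\le\sqrt n\le n/2$. Propositions
\ref{prop-fold} and \ref{prop-size}, with $n-r$ in place of $n$, give
\[
\delta(\cE_n,\cF_n)\le\delta(\cE_n,\cF_{n-r})+\delta(\cF_{n-r},\cF_n)
\le C\,(r^{1/2-\alpha}+r\,n^{-1/2})\le C\varepsilon_n .\qedhere
\]
\end{proof}

\appendix
\section{Appendix}

The two classical estimates below are standard, and we include their proofs.

\subsection{Complex normal distribution}

\begin{lemma}\label{lem-normal}
If $Q,R\ge cI$ with $c>0$, then $\|\nu_Q-\nu_R\|_1\le c^{-1}\|Q-R\|_2$.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence of $\nu_Q$ from $\nu_R$ is
$\Tr(R^{-1}Q-I)-\log\det(R^{-1}Q)$. By Pinsker's inequality
\cite[Lemma 2.5]{Tsy09}, $\|\nu_Q-\nu_R\|_1^2$ is at most twice this quantity.
Exchange $Q$ and $R$ and average the two bounds. The determinants cancel,
leaving
\begin{align*}
\|\nu_Q-\nu_R\|_1^2&\le\Tr\,(R^{-1}-Q^{-1})(Q-R)\\
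&=\|Q^{-1/2}(Q-R)R^{-1/2}\|_2^2\le c^{-2}\|Q-R\|_2^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Poisson processes}

Let $\lambda>0$ be integrable on a $\sigma$-finite measure space
$(\mathcal X,\mu)$. A Poisson process with intensity $\lambda$ consists of a
Poisson number $N$, with mean $\int\lambda\,d\mu$, of independent points
$x_1,\dots,x_N$ whose density is proportional to $\lambda$. Its law
$\Pi_\lambda$ on $\bigsqcup_{N\ge0}\mathcal X^N$ has the density
\begin{equation}\label{poisson-density}
g_\lambda(x_1,\dots,x_N)=\exp\Bigl(-\int\lambda\,d\mu\Bigr)
\prod_{i=1}^N\lambda(x_i)
\end{equation}
with respect to $\sum_N\mu^{\otimes N}/N!$.

\begin{lemma}\label{lem-poisson}
$\|\Pi_\lambda-\Pi_{\lambda'}\|_1
\le2\,\|\sqrt\lambda-\sqrt{\lambda'}\|_{L_2(\mu)}$.
\end{lemma}

\begin{proof}
Let $\eta=\|\sqrt\lambda-\sqrt{\lambda'}\|_{L_2(\mu)}$. Summing the exponential
series gives $\int\sqrt{g_\lambda g_{\lambda'}}=e^{-\eta^2/2}$. Hence
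$\int(\sqrt{g_\lambda}-\sqrt{g_{\lambda'}})^2=2(1-e^{-\eta^2/2})\le\eta^2$.
Since $\int(\sqrt{g_\lambda}+\sqrt{g_{\lambda'}})^2\le4$, the claim follows from
the Cauchy--Schwarz inequality.
\end{proof}

\begin{thebibliography}{BMM{$^{+}$}24}

\bibitem[BGN18]{BGN18} C.~Butucea, M.~Gu\c{t}\u{a} and M.~Nussbaum. Local
asymptotic equivalence of pure states ensembles and quantum Gaussian white
noise. \emph{Ann. Statist.} 46:3676--3706, 2018.

\bibitem[BMM{$^{+}$}24]{BMM24} L.~Bittel, F.~A. Mele, A.~A. Mele, S.~Tirone and
L.~Lami. Optimal estimates of trace distance between bosonic Gaussian states
and applications to learning. arXiv:2411.02368, 2024.

\bibitem[CM91]{CM91} R.~R. Coifman and Y.~Meyer. Remarques sur l'analyse de
Fourier \`a fen\^etre. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}
312:259--261, 1991.

\bibitem[Dah88]{Dah88} R.~Dahlhaus. Small sample effects in time series
analysis: a new asymptotic theory and a new estimate. \emph{Ann. Statist.}
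16:808--841, 1988.

\bibitem[GJ07]{GJ07} M.~Gu\c{t}\u{a} and A.~Jen\v{c}ov\'a. Local asymptotic
normality in quantum statistics. \emph{Comm. Math. Phys.} 276:341--379, 2007.

\bibitem[Gla63]{Gla63} R.~J. Glauber. Coherent and incoherent states of the
radiation field. \emph{Phys. Rev.} 131:2766--2788, 1963.

\bibitem[GN98]{GN98} I.~Grama and M.~Nussbaum. Asymptotic equivalence for
nonparametric generalized linear models. \emph{Probab. Theory Related Fields}
111:167--214, 1998. Also arXiv:2412.15057.

\bibitem[GNZ10]{GNZ10} G.~K. Golubev, M.~Nussbaum and H.~H. Zhou. Asymptotic
equivalence of spectral density estimation and Gaussian white noise.
\emph{Ann. Statist.} 38:181--214, 2010.

\bibitem[Hol11]{Hol11} A.~S. Holevo. \emph{Probabilistic and Statistical
Aspects of Quantum Theory}. Second edition, Edizioni della Normale, Pisa, 2011.

\bibitem[Hol24]{Hol24} A.~S. Holevo. On estimates of trace-norm distance
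between quantum Gaussian states. arXiv:2408.11400, 2024.

\bibitem[KG09]{KG09} J.~Kahn and M.~Gu\c{t}\u{a}. Local asymptotic normality
for finite dimensional quantum systems. \emph{Comm. Math. Phys.} 289:597--652,
2009.

\bibitem[LC74]{LC74} L.~Le~Cam. On the information contained in additional
observations. \emph{Ann. Statist.} 2:630--649, 1974.

\bibitem[Mos09]{Mos09} M.~Mosonyi. Hypothesis testing for Gaussian states on
bosonic lattices. \emph{J. Math. Phys.} 50:032105, 2009.

\bibitem[NS25]{NS25} M.~Nussbaum and A.~Szko\l a. Asymptotic inference in a
stationary quantum time series. arXiv:2512.01026, 2025; revised 2026.

\bibitem[PB86]{PB86} J.~P. Princen and A.~B. Bradley. Analysis/synthesis filter
bank design based on time domain aliasing cancellation. \emph{IEEE Trans.
Acoust. Speech Signal Process.} 34:1153--1161, 1986.

\bibitem[Que49]{Que49} M.~H. Quenouille. A relation between the logarithmic,
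Poisson, and negative binomial series. \emph{Biometrics} 5:162--164, 1949.

\bibitem[Sud63]{Sud63} E.~C.~G. Sudarshan. Equivalence of semiclassical and
quantum mechanical descriptions of statistical light beams. \emph{Phys. Rev.
Lett.} 10:277--279, 1963.

\bibitem[Tsy09]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric
Estimation}. Springer, New York, 2009.

\bibitem[Wic93]{Wic93} M.~V. Wickerhauser. Smooth localized orthonormal bases.
\emph{C. R. Acad. Sci. Paris S\'er. I Math.} 316:423--427, 1993.

\end{thebibliography}

\end{document}
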